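# On the Size of Finitely Adjustable Policies in Separable Multi-stage Robust Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertsimas and Goyal approximate multi-stage adjustable robust convex optimization within a factor $1+\rho/s$, where $s$ and $\rho$ are the symmetry and the translation factor of the uncertainty sets. When these sets evolve along a network, they propose one solution for each of its $P$ paths. We determine how far this number can be reduced when the objective and constraints are sums over $K$ stages and only the constraints are uncertain. Our policies keep $M$ labeled solutions at each node and choose the next label from the current label and the arc taken.

With arbitrarily many resources and $M=\lceil KP^\alpha\rceil$, $0<\alpha\le1$, the worst-case approximation ratio is exactly $\lceil1/\alpha\rceil(1+\rho/s)$. Every constant ratio requires $M=2^{\Omega(K)}$ on some instances of size linear in $K$. With one resource and $M\ge2$, the worst-case ratio is $\Theta(1+\sqrt K/M)$. For single-resource revenue management, the necessary and sufficient size is $\Theta(\sqrt K)$ for each fixed ratio above $2$, and $\Theta(K)$ for each fixed ratio strictly between $1$ and $4/3$.

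**Keywords** Robust Optimization · Finite Adaptability · Uncertainty Networks · Lower Bounds

## 1 Introduction

A fully adjustable solution of a multi-stage robust problem specifies a decision for every history. Such a solution is usually too large to compute or store, so it is important to know how much of the history a good policy needs.

Bertsimas and Goyal [4] show that the realized parameters can be ignored at a bounded loss. For convex packing constraints and a fixed sequence of uncertainty sets, a static solution is within a factor $1+\rho/s$ of the adjustable optimum. In the more general model of Bertsimas, Goyal and Sun [6], the sequence of sets is itself uncertain and follows a path in a layered network. For this case, [4, Section 5] proposes one solution per path. However, a network with two nodes per layer can already have $2^K$ paths. We ask what is lost when paths must share their solutions.

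The later work on this guarantee that we know of concerns two stages. Bertsimas, Goyal and Lu [5] characterize the performance of static solutions for linear problems, and Awasthi, Goyal and Lu [2] prove hardness of approximation. Finite adaptability goes back to Bertsimas and Caramanis [3], and El Housni and Goyal [9] give lower bounds for policies that split one uncertainty set into polynomially many pieces. These results do not address what must be remembered from one stage to the next.

Castro, Bodur and Song [7] merge histories in stochastic integer programs driven by a Markov chain and study the resulting loss computationally. Chatterjee, Randour and Raskin [8] prove exponential memory bounds for winning multi-dimensional energy games. Our policies are finite-memory strategies in their sense, but our bounds concern approximation with divisible decisions.

The closest work in technique is Wang's lower bound for deterministic approximate counting [11], which builds on the interval labeling of Ajtai et al. [1]. Our two single-resource lower bounds adapt Wang's potential function. A policy differs from a counter in that it chooses its own increments and can use the network to predict the future. This is why order $\sqrt K$ labels can suffice, whereas approximate counting needs order $K$ states.

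### 1.1 Models and Notation

An *uncertainty network* has $K$ layers, with arcs from each layer to the next. A *complete path* runs from layer $1$ to layer $K$. Every node lies on a complete path, and $P$ denotes the number of complete paths. A node $v$ in layer $k$ carries a nonempty compact convex set $\mathcal U_v\subset\mathbb R_+^{p_k}$.

In stage $k$, an adversary extends the path to a node $v_k$ and picks $u_k\in\mathcal U_{v_k}$. The decision maker then chooses $y_k\in Y_k$, knowing the history so far. With $m$ resources, the adjustable problem is

$$
\begin{aligned}
z_{AR}=\sup_{\text{policies}}\ &\inf_{(v_k,u_k)_{k}}\ \sum_{k=1}^K f_k(y_k)\\
\text{s.t. }\ &\sum_{k=1}^K g_{ik}(y_k,u_k)\le1\quad\text{for all } i\in[m]\text{ and all }(v_k,u_k)_k .
\end{aligned}\tag{1.1}
$$

We use the stage-separable form of the assumptions in [4], together with continuity and compactness.

**(A1)** $Y_k$ is compact and convex, and $0\in Y_k$.

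**(A2)** $f_k:Y_k\to\mathbb R_+$ is continuous and concave, and $f_k(0)=0$.

**(A3)** $g_{ik}:Y_k\times\mathbb R_+^{p_k}\to\mathbb R_+$ is continuous, convex in $y$, and concave and nondecreasing in $u$. Also $g_{ik}(0,u)=0$.

An instance is *linear* if all sets are polytopes, each $f_k$ is linear and each $g_{ik}$ is bilinear.

**Policies of size $M$.** Such a policy has at most $M$ *labels* at each node, and attaches a solution in $Y_k$ to each label. Each node in layer $1$ has an initial label. Each arc $(v,v')$ has a map from the labels of $v$ to those of $v'$. The policy follows these maps and plays the solution attached to its current label. Distinct labels may carry the same solution.

Let $z_M$ be the value of (1.1) restricted to policies of size $M$. The proposal in [4] uses the path so far as the label, and so has size at most $P$. Like that policy, ours react to the path but not to the point chosen inside $\mathcal U_v$. Ratios $z_{AR}/z_M$ are taken over instances with $z_{AR}>0$.

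### 1.2 Application to Revenue Management

The motivating example in [4] has one resource of capacity $h>0$. The demand in stage $k$ offers revenue $d_k\ge0$ and has an uncertain requirement $b_k$. The seller accepts a fraction $x_k\in[0,1]$ and earns $\sum_kd_kx_k$, subject to $\sum_kb_kx_k\le h$. When $b_k$ lies in an interval $\mathcal U_{v_k}$, this is a linear instance of (1.1) with $m=1$. We call it the *dynamic knapsack problem*.

## 2 Contributions

We recall two quantities from [4, 6]. The symmetry of a point $u^0\in\mathcal U$ is

$$\mathbf{sym}(u^0,\mathcal U)=\max\{a\in[0,1]:\ u^0+a(u^0-u)\in\mathcal U\ \ \forall u\in\mathcal U\}.$$

A maximizing $u^0$ is a *point of symmetry*. Its *translation factor* is the least $a\ge0$ such that $u\ge(1-a)u^0$ for all $u\in\mathcal U$.

Fix $s,\rho\in(0,1]$. An instance has *type $(s,\rho)$* if every $\mathcal U_v$ has a point of symmetry $u_v^0$ with symmetry at least $s$ and translation factor at most $\rho$. Throughout,

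$$\kappa=1+\rho/s .$$

**Many resources.** For size $\lceil KP^\alpha\rceil$, the worst ratio over instances of type $(s,\rho)$ is exactly $\lceil1/\alpha\rceil\kappa$ (Theorem 1). Thus any reduction in the exponent of $P$ at least doubles the guarantee of [4], and accepting that doubling reduces the size to $K\sqrt P$. No constant ratio is possible with size $2^{o(K)}$, even on instances of size linear in $K$ (Theorem 2).

**One resource.** For $M\ge2$, the worst ratio over $K$-stage instances with $m=1$ lies between

$$\max\Big\{1,\frac{\sqrt K}{20M}\Big\}\qquad\text{and}\qquad2+\frac{100\sqrt K}{M}$$

(Theorems 3 and 4). The upper bound does not depend on $P$, $s$ or $\rho$. The lower bound holds for the dynamic knapsack problem with three nodes per layer. For that problem, any fixed ratio below $4/3$ needs size $\Omega(K)$ (Theorem 5).

These results concern the size of a policy, and we make no claims about the time needed to find it. The lower bounds use no complexity assumption.

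Section 3 treats many resources. Section 4 gives the trade-off for one resource, and Section 5 considers ratios close to one.

## 3 Many Resources: The Exact Trade-off

**Theorem 1** *Let $s,\rho,\alpha\in(0,1]$. Over all instances of (1.1) of type $(s,\rho)$ that satisfy* **(A1)–(A3)**, *with any number of stages and resources,*

$$\sup\ \frac{z_{AR}}{z_{\lceil KP^\alpha\rceil}}=\Big\lceil\frac1\alpha\Big\rceil\Big(1+\frac\rho s\Big).$$

*The supremum is unchanged if we allow only linear instances with $K=\lceil1/\alpha\rceil$.*

The proof uses four lemmas. The first collects the scaling inequalities of [4, Lemmas 1–3].

**Lemma 1** *For $\theta\in[0,1]$, we have $f_k(\theta y)\ge\theta f_k(y)$ and $g_{ik}(\theta y,u)\le\theta g_{ik}(y,u)$. In an instance of type $(s,\rho)$, we also have $g_{ik}(y,u)\le\kappa\, g_{ik}(y,u^0_v)$ for all $u\in\mathcal U_v$.*

*Proof* The first two claims follow from concavity, convexity and the values at $0$. For the third, $u_v^0+s(u_v^0-u)\ge(1-\rho)u_v^0$ gives $u\le\kappa u_v^0$. Now use that $g_{ik}$ is nondecreasing, concave and nonnegative in $u$. ■

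**Lemma 2** *If $R\ge1$ is an integer and $M\ge KP^{1/R}$, then $z_{AR}\le R\kappa\,z_M$ for every instance of type $(s,\rho)$.*

*Proof* The *nominal problem from $v$* starts at node $v$ with all capacities unused, and fixes the parameter at every node to its point of symmetry. Let $V(v)$ be its value, and let $\pi_v$ be an optimal policy, which exists by compactness. Then $V(v)\ge z_{AR}$ for every $v$ in layer $1$.

Let $n(v)$ count the paths from layer $1$ to $v$. The *class* of $v$ is the least $j\in[R]$ with $n(v)\le P^{j/R}$. A node of class $j$ has $n(v)\ge P^{(j-1)/R}$. Classes do not decrease along arcs, so every path splits into at most $R$ maximal *runs* of nodes of equal class.

The label at $v$ is the part of the current run traversed so far. It can be updated from the previous label and the arc. To count labels, let $v$ have class $j$, and let $n(v',v)$ count the paths from $v'$ to $v$. Summing over the class-$j$ nodes $v'$ of any one layer gives

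$$P^{(j-1)/R}\sum_{v'}n(v',v)\le\sum_{v'}n(v')\,n(v',v)\le n(v)\le P^{j/R}.$$

Hence $v$ has at most $KP^{1/R}$ labels.

During a run that began at $v'$, play the decisions of $\pi_{v'}$ divided by $R\kappa$. By Lemma 1, each run uses at most $1/R$ of each resource. The policy is therefore feasible.

Suppose $\pi_{v'}$ earns $a$ during its run and the next run begins at $v''$. Consumption is nonnegative, so the continuation of $\pi_{v'}$ is feasible for the nominal problem from $v''$. Thus $a\ge V(v')-V(v'')$. In the last run, $a\ge V(v')$. These inequalities telescope to a total of at least $z_{AR}$. By Lemma 1, the scaled decisions earn at least $z_{AR}/(R\kappa)$. ■

For the lower bound, put $p=\lceil1+1/s\rceil$ and

$$\Xi=\Big\{\xi\in[1-\rho,\kappa]^p:\ \sum_{j}\xi_j=p\Big\}.$$

**Lemma 3** *Each coordinate attains both $1-\rho$ and $\kappa$ on $\Xi$. The all-ones vector $e$ is the unique point of symmetry. It has symmetry $s$ and translation factor $\rho$.*

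*Proof* Set one coordinate to either endpoint and make the others equal. The result lies in $\Xi$ because $p-1\ge1/s\ge s$. This proves the first claim and gives the translation factor of $e$.

For $\xi\in\Xi$, the coordinates of $e+s(e-\xi)$ lie in $[1-\rho,1+s\rho]$ and sum to $p$. So $e$ has symmetry at least $s$. Conversely, suppose $\xi^0$ has symmetry $a\ge s$. Then $\xi^0_j-a(\kappa-\xi^0_j)\ge1-\rho$ for every $j$. This forces $\xi_j^0\ge1$, so $\xi^0=e$, and then $a=s$. ■

**The instance $I(R,n,q)$.** Let $R\ge0$ and $n\ge1$ be integers, let $q>R$ be prime, and put $\gamma=R/q$. Let $\Omega$ be the set of the $q^2$ affine functions $\omega:\mathbb F_q\to\mathbb F_q$, which we call *lines*.

The stages are the pairs $(t,b)\in[R+1]\times[n]$ in lexicographic order. We call $t$ the *round* and $b$ the *block*. Each node $v$ has an associated set of lines $\Omega_v$.

- For $t\le R$, the layer has one node $v$ for each $a\in\mathbb F_q$, with $\Omega_v=\{\omega:\omega(t)=a\}$.
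- For $t=R+1$, the layer has one node $v$, with $\Omega_v=\Omega$.

Consecutive layers are completely connected. Thus $K=(R+1)n$ and $P=q^{Rn}$.

A decision consists of numbers $y_j$ and $x_{j\omega}$, for $j\in[p]$ and $\omega\in\Omega$, such that

$$0\le x_{j\omega}\le y_j\le p,\qquad\frac1{q^2}\sum_{\omega\in\Omega}x_{j\omega}\ge(1-\gamma)y_j.\tag{3.1}$$

In rounds $t\le R$, we also require $x_{j\omega}$ to depend only on $j$ and the slope of $\omega$. In those rounds $\Omega_v$ contains one line of each slope. Hence, at every node $v$, the average in (3.1) equals the average over $\Omega_v$. The revenue is $\sum_jy_j$.

There is one resource for each triple $(b,j,\omega)$. A stage in block $b$ uses $u_{j\omega}x_{j\omega}$ of it, and other stages use none. The uncertainty sets are

$$\mathcal U_v=\big\{u:\ u_{j\omega}=\xi_j\,\mathbf 1[\omega\in\Omega_v]\ \text{ for some }\xi\in\Xi\big\}.$$

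Repeating coordinates and adding zero coordinates changes neither symmetry nor translation factor. By Lemma 3, this is a linear instance of type $(s,\rho)$.

A decision can spare a fraction $\gamma$ of the lines at no loss of revenue. This is enough to avoid all previously used lines, provided the policy remembers which ones they are.

**Lemma 4** *In $I(R,n,q)$, we have $z_{AR}\ge(R+1)np$ and*

$$z_M\le\frac{np}{\kappa}\Big(1+\frac{(R+1)\eta}{1-\gamma}\Big),\qquad\text{where }\ \eta=\min\Big\{M\gamma,\ \frac{\ln M}n+2\gamma\Big\}.$$

*Proof* **The adjustable value.** At node $v$, observe $\xi$ and set $y_j=\min\{p,1/\xi_j\}$, with $1/0=\infty$. If some $y_j$ equals $p$, the revenue is at least $p$. Otherwise it is $\sum_j1/\xi_j\ge p$, by convexity.

For $\omega\in\Omega_v$, set $x_{j\omega}=0$ if $\omega\in\Omega_{v'}$ for a previously visited node $v'$ of the same block, and set $x_{j\omega}=y_j$ otherwise. In rounds $t\le R$, extend these values to parallel lines. There are at most $R$ such nodes $v'$, and each excludes exactly a fraction $1/q$ of $\Omega_v$. So (3.1) holds. Each resource is used at most once, in an amount $\xi_jy_j\le1$. This proves the first claim.

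**Policies of size $M$.** Fix a feasible policy, and attach the zero solution to any unreachable label. Since $\xi_j$ can equal $\kappa$, every solution at $v$ has $x_{j\omega}\le1/\kappa$ for $\omega\in\Omega_v$. By (3.1),

$$y_j\le\Lambda:=\frac1{\kappa(1-\gamma)} .$$

It follows that the numbers $(y_j-x_{j\omega})/\Lambda$ lie in $[0,1]$, and their average over $\Omega_v$ is at most $\gamma$.

Draw independent uniform lines $\omega_1,\dots,\omega_n$. In stage $(t,b)$ with $t\le R$, visit the node $\omega_b(t)$. Then $\omega_b\in\Omega_v$ at every visited node of block $b$. Fix $j$. The decisions do not depend on $\xi$, so taking $\xi_j=\kappa$ in every stage shows that

$$\sum_{t=1}^{R+1}x^{(t,b)}_{j\omega_b}\le\frac1\kappa\qquad\text{for every }b.\tag{3.2}$$

Now fix a round $t$, and let

$$Z=\frac1\Lambda\sum_{b=1}^n\big(y_j^{(t,b)}-x^{(t,b)}_{j\omega_b}\big).$$

Condition on the $n$ nodes visited in this round. The lines $\omega_b$ remain independent, and each is uniform on the corresponding set $\Omega_v$.

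The label at the first node of the round determines all solutions used in the round. Let $Z_i$ be the value of the sum when this label is forced to be $i$. Then $Z\le\max_iZ_i$, and each $Z_i$ is a sum of $n$ independent $[0,1]$-valued variables with means at most $\gamma$. Bounding the maximum by the sum gives $\mathbb EZ\le Mn\gamma$. Jensen's inequality gives

$$\exp(\mathbb EZ)\le\sum_i\mathbb E\exp(Z_i)\le M(1+2\gamma)^n .$$

Hence $\mathbb EZ\le n\eta$, and the same bound holds without the conditioning.

Sum over $t$ and $j$ and use (3.2). The expected revenue is at most $np/\kappa+(R+1)p\Lambda n\eta$, and some path earns no more than this. ■

*Proof of Theorem 1* Lemma 2 with $R=\lceil1/\alpha\rceil$ gives the upper bound.

For the lower bound, take $I(R,1,q)$ with $R=\lceil1/\alpha\rceil-1$ and let $q\to\infty$. Since $\alpha R<1$, we have $M=\lceil(R+1)q^{\alpha R}\rceil=o(q)$. So $\gamma$ and $\eta$ tend to zero, and the lower bound on $z_{AR}/z_M$ from Lemma 4 tends to $(R+1)\kappa$. ■

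In the instances $I(1,1,q)$ we have $K=2$ and $P=q$. Lemma 4 therefore shows that even size $o(P)$ raises the worst-case ratio to at least $2\kappa-o(1)$.

### 3.1 Large Gap Instance of Linear Size

The same construction shows that a policy may need to be exponentially larger than the instance.

**Theorem 2** *Let $s,\rho\in(0,1]$, let $R\ge1$ be an integer, and let $K$ be a multiple of $R+1$. There is a linear $K$-stage instance of type $(s,\rho)$ such that*

$$z_{AR}\ge\frac{(R+1)\kappa}4\,z_M\qquad\text{whenever}\qquad M\le\exp\Big(\frac K{(R+1)^2}\Big).$$

*It has $O(R^2)$ nodes per layer, $O(R^4/s)$ variables per stage and $O(R^3K/s)$ resources.*

*Proof* Take $n=K/(R+1)$ and a prime $q$ between $2R(R+1)$ and $4R(R+1)$. In Lemma 4, $\gamma\le1/(2R+2)\le1/4$ and $\eta\le2/(R+1)$. Thus $z_M\le(1+8/3)np/\kappa\le4np/\kappa$. ■

## 4 A Single Resource

We state the upper bound for general $m$, since the proof is the same. For $m=1$ it is tight up to a constant factor.

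**Theorem 3** *Under* **(A1)–(A3)**, *for every uncertainty network and every $M\ge2$,*

$$z_{AR}\le(m+1)\Big(1+\frac{50\sqrt K}M\Big)z_M .$$

The main step is a rule that collects enough on every path without exceeding a budget on any path. A shortest-path distance tells us, without using memory, how much must have been offered before the current node. The rule stores its lead over this distance, and stores a larger lead less precisely. A large lead disappears only after many stages or after a large offer, and either event pays for the rounding error.

**Lemma 5** *Suppose the nodes have weights $w_v\ge0$ and every complete path has total weight at least $1$. For every $M\ge2$, there is a rule of size $M$ that takes an amount in $[0,w_v]$ at each visited node $v$, such that the total on every complete path lies between $(1+50\sqrt K/M)^{-1}$ and $1$.*

*Proof* First let $M<10$. Call $v$ heavy if $w_v\ge1/\sqrt K$. Take $1/(2\sqrt K)$ at the first heavy node and nothing at later heavy nodes. Take $w_v/(2\sqrt K)$ at all other nodes. This needs two labels, and the total lies in $[1/(2\sqrt K),1]$, which suffices.

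Now let $M\ge10$. Choose $N=2^{J+1}$, with $J\ge0$ an integer, such that $5N\le M<10N$. Put

$$\theta=\frac{\sqrt K}N,\qquad\beta=1+2\theta,\qquad\delta_j=\frac{2^j}{N^2},\qquad D_j=\frac{4^{j+1}}{N^2}\qquad(0\le j\le J).$$

Then $D_J=1$ and $\delta_J=1/(2N)\le\theta/2$. Write $\lfloor r\rfloor_j$ for $r$ rounded down to a multiple of $\delta_j$.

Let $\ell_v$ be the least weight of a path from layer $1$ to $v$, not counting $v$ itself, truncated at $1$. Keeping these numbers fixed, lower each $w_v$ to $\min\{w_v,1-\ell_v\}$. Then $\ell_v=0$ in layer $1$, $\ell_v+w_v=1$ in layer $K$, and

$$\ell_{v'}\le\ell_v+w_v\le1\qquad\text{for every arc }(v,v').\tag{4.1}$$

**The rule.** A label at $v$ consists of a *scale* $j\in\{0,\dots,J\}$ and a *record* $r\le1$. The record is either $\ell_v$ or a multiple of $\delta_j$ in $(\ell_v,\ell_v+D_j]$. The number of labels is at most

$$\sum_{j=0}^J(2^{j+2}+1)=4N+J-3\le M .$$

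The initial label is $(0,0)$. At node $v$ with label $(j,r)$, define $r^+$ by the first case that applies.

- *Jump:* if $w_v\ge\delta_j/\theta$, set $r^+=\min\{1,r+\beta w_v\}$.
- *Catch-up:* if $\ell_v+w_v>r$, set $r^+=\ell_v+w_v$.
- *Idle:* set $r^+=r$.

We say that the rule *books* $r^+-r$. Since $r\ge\ell_v$, the booking lies in $[0,\beta w_v]$ and $r^+\ge\ell_v+w_v$.

On moving to $v'$, the new scale $j'$ is the least index with $r^+-\ell_{v'}\le D_{j'}$, subject to $j'\ge j$ if $v$ was idle. The new record is $\max\{\ell_{v'},\lfloor r^+\rfloor_{j'}\}$. This is a valid label at $v'$, and by (4.1) its record is at most $r^+$.

Fix a complete path, and let $T$ be the total booked. The record starts at $0$, rises only through bookings, and ends with $r^+=1$. So $T\ge1$. We show next that $T\le1+5\theta$.

**Epochs.** The number $1$ is a multiple of every $\delta_j$. Hence, once $r^+=1$, the record stays at $1$ and nothing more is booked. The first node with $r^+=1$ is not idle. Divide the path up to that node into *epochs*, each consisting of zero or more idle nodes followed by one node that is not idle.

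Consider an epoch with $n$ nodes. Let $r_0$ be the value of $r^+$ just before it, with $r_0=0$ for the first epoch. Let its last node $v$ have label $(j,r)$, and let $r_1$ be the value of $r^+$ at $v$. The epoch books $B=r_1-r$. Put $\Delta=\lfloor r_1\rfloor_0-\lfloor r_0\rfloor_0$. The values $\Delta$ sum to $1$ over all epochs.

Scales do not decrease within an epoch, and the grids are nested. Therefore

$$r\ge\lfloor r_0\rfloor_j\ge\lfloor r_0\rfloor_0-\delta_j+\delta_0 .\tag{4.2}$$

Since $r_1<\lfloor r_1\rfloor_0+\delta_0$, we get $B\le\Delta+\delta_j$. There are three cases.

*(i) The epoch ends in a jump.* If it is not the last epoch, then $B=\beta w_v\ge\beta\delta_j/\theta$, so $B\le\Delta+\theta B/\beta$. If it is the last epoch, then $B\le\Delta+\theta/2$.

*(ii) It ends in a catch-up with $j=0$.* By (4.2), $\Delta\ge0$. Also $B\le w_v<\delta_0/\theta$. Hence $B\le\Delta+2n\delta_0/\theta$.

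*(iii) It ends in a catch-up with $j\ge1$.* Let $v'$ be the first node of the epoch with scale $j$. It is not in layer $1$. By the minimality of its scale, the preceding value of $r^+$ exceeds $\ell_{v'}+D_{j-1}$. That value is at most $r_0$. Using (4.2),

$$\ell_v+w_v>r>r_0-\delta_j>\ell_{v'}+D_{j-1}-\delta_j\ge\ell_{v'}+4^j\delta_0/2 .$$

By (4.1), the nodes from $v'$ through $v$ have total weight above $4^j\delta_0/2$. They all have scale $j$ and none is a jump, so each has weight below $2^j\delta_0/\theta$. Thus $2^j<2n/\theta$, and again $B\le\Delta+2n\delta_0/\theta$.

Sum over the epochs and use $K\delta_0=\theta^2$. This gives $T\le1+\theta T/\beta+\theta/2+2\theta$, so

$$T\le\frac{(1+5\theta/2)(1+2\theta)}{1+\theta}\le1+5\theta .$$

Finally, let the amount taken at each node be its booking divided by $1+5\theta$. This is at most $w_v$, because $\beta\le1+5\theta$. The total lies in $[(1+5\theta)^{-1},1]$, and $5\theta\le50\sqrt K/M$. ■

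*Proof of Theorem 3* Assume $z_{AR}>0$ and put $\lambda=z_{AR}/(m+1)$. For a node $v$ in layer $k$, let

$$G_v(y)=\max_{u\in\mathcal U_v}\sum_{i=1}^mg_{ik}(y,u).$$

Let $y_v$ maximize $f_k-\lambda G_v$ over $Y_k$, and call the maximum $\sigma_v$. Taking $y=0$ shows that $\sigma_v\ge0$.

For a continuous concave–convex function on a product of compact convex sets, the maximum and minimum can be interchanged [10]. So there is $u_v\in\mathcal U_v$ with

$$f_k(y)-\lambda\sum_ig_{ik}(y,u_v)\le\sigma_v\qquad\text{for all }y\in Y_k .$$

If the adversary follows a given complete path and plays these points, every feasible policy earns at most $\lambda m+\sum_v\sigma_v$. Hence $\sum_v\sigma_v\ge\lambda$ on every complete path.

Set $w_v=f_k(y_v)/\lambda=\sigma_v/\lambda+G_v(y_v)$. Every complete path has weight at least $1$, and $G_v(y_v)\le w_v$. When the rule of Lemma 5 takes an amount $a$ at $v$, play $(a/w_v)y_v$, or $0$ if $w_v=0$. By Lemma 1, this earns at least $\lambda a$ and uses at most $a$ of each resource. The policy is feasible and earns at least $\lambda/(1+50\sqrt K/M)$. ■

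### 4.1 Large Gap Instance for the Dynamic Knapsack Problem

**Theorem 4** *For every $K\ge3$, there is a $K$-stage dynamic knapsack instance, with unit revenues and at most three nodes per layer, such that*

$$z_{AR}\ge\frac{\sqrt K}{20M}\,z_M\qquad\text{for all }M\ge1 .$$

*Proof* Let $L=\lfloor\sqrt{K/3}\rfloor$. Then $L\ge\sqrt K/4$ and $L(2L+1)\le K$. The capacity is $h=L$. A node is *open*, *waiting* or *closed*. Open nodes have the interval $[0,1]$, and the others have $[0,L]$.

Group the first $L(2L+1)$ stages into $2L+1$ rounds of length $L$. In each round, a path that has not yet closed visits $i$ open nodes and then $L-i$ waiting nodes. The adversary chooses $i\in\{0,\dots,L\}$, except that $i=L$ is forced in the last round. After a round with $i=L$, the path visits only closed nodes. One node of each kind per layer suffices to represent these paths.

Every complete path has at least $L$ open nodes. Accepting the first $L$ of them shows that $z_{AR}\ge L$.

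Suppose that a feasible policy of size $M$ guarantees at least $4M+1$. Fix all requirements at their right endpoints, and call the total accepted at open nodes the *sales*. The other nodes earn at most $1$ in total. So the sales on every complete path lie between $4M$ and $L$.

For $1\le t\le2L$, consider the reachable labels $\sigma$ at the waiting node that ends round $t$. Let $\mathrm{lo}(\sigma)$ and $\mathrm{hi}(\sigma)$ be the least and greatest sales over paths that reach $\sigma$. For $t=0$, use a single starting label with both values zero. Following the idea of [11], define

$$\phi_t(i)=\max\{\mathrm{hi}(\sigma):\ \mathrm{lo}(\sigma)\le2i\},\qquad i=0,\dots,2M.$$

The path that always waits shows that this set is nonempty. We claim that, for $t<2L$ and $i\ge1$,

$$\phi_{t+1}(i)\ge\max\{\phi_t(i),\ \phi_t(i-1)+1\}.\tag{4.3}$$

The first bound follows by waiting throughout round $t+1$.

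For the second, let $\sigma$ attain $\phi_t(i-1)$, so that $\mathrm{lo}(\sigma)\le2i-2\le4M-2$. If a full round of open nodes follows $\sigma$, no further sales are possible afterwards. The policy must therefore sell at least $2$ in that round, and at least $1$ at its first $L-1$ nodes. Let the adversary switch to waiting as soon as the sales in this round reach $1$. The round then adds an amount in $[1,2)$.

This amount and the resulting label $\sigma'$ are the same for all paths that reach $\sigma$. Hence $\mathrm{lo}(\sigma')\le2i$ and $\mathrm{hi}(\sigma')\ge\mathrm{hi}(\sigma)+1$, which proves (4.3).

The function $\phi_t$ is nondecreasing and takes at most $M$ values. So $\phi_t(i)=\phi_t(i-1)$ for at least $M+1$ indices $i\in[2M]$. By (4.3), the sum $\sum_{i=1}^{2M}\phi_t(i)$ grows by at least $M+1$ in every round. After $2L$ rounds it is at least $2L(M+1)$. But each of its $2M$ terms is at most $L$, a contradiction.

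Thus $z_M\le4M+1\le5M$, and the theorem follows. ■

The condition $M\ge2$ in Theorem 3 is needed. Take unit revenues and $h=1$, with requirement $1$ at open nodes and $K$ elsewhere. Let a path wait, remain open for any nonempty interval of stages, and then close. Here $z_{AR}\ge1$. A policy of size $1$ accepts at most $1/K$ at some open node, because one path visits them all. That node is the only open node on another path, so $z_1\le2/K$.

## 5 Near-optimal Policies for the Dynamic Knapsack Problem

Size $O(\sqrt K)$ gives any fixed ratio above $2$. We now show that it cannot give ratios close to $1$. Part (a) below is the standard rounding of a dynamic program, included to show that part (b) has the right order.

**Theorem 5** *Consider the dynamic knapsack problem.*

**(a)** *If $\varepsilon>0$ and $M\ge(1+1/\varepsilon)K+1$, then $z_{AR}\le(1+\varepsilon)z_M$.*

**(b)** *For $K=2n+1$ with $n\ge1$, there is an instance with at most two nodes per layer such that $z_{AR}\ge2n$ and $z_M\le\frac32n+\sqrt{2nM}+1$ for all $M$.*

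*Proof* **(a)** Fix the requirements at their right endpoints. Charge each decision its consumption rounded up to a multiple of $\varepsilon h/K$, and allow a total charge of $(1+\varepsilon)h$. Every previously feasible policy remains feasible. Backward induction gives an optimal policy whose label is the number of units charged so far. Dividing its decisions by $1+\varepsilon$ restores the original capacity constraint.

**(b)** Let $h=n$. The first $2n$ stages form $n$ pairs, and the two stages of a pair have revenues $1$ and $2$. For each pair, the adversary chooses one of two branches. The requirements are $(0,4n)$ on branch A and $(4n,1)$ on branch B. The last layer has one node, with revenue $n$ and requirement $n$. All intervals are single points.

Call the nodes with requirement $0$ or $1$ in the first $2n$ layers *cheap*. Accept every cheap demand and spend the remaining capacity in the last stage. If B occurs $i$ times, this earns $(n-i)+2i+(n-i)=2n$.

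Now fix a feasible policy of size $M$. The nodes with requirement $4n$ earn at most $1/2$ on any path. After $t$ pairs there are at most $2M$ reachable combinations $\sigma$ of node and label. Counting only cheap nodes, let $\mathrm{lo}(\sigma)$ be the least revenue and $\mathrm{hi}(\sigma)$ the greatest consumption over paths that reach $\sigma$. Both are zero for $t=0$. With $H=\lceil\sqrt{2nM}\rceil$, put

$$\phi_t(i)=\max\Big\{\mathrm{hi}(\sigma)-\tfrac12\mathrm{lo}(\sigma):\ \mathrm{lo}(\sigma)\le t+i\Big\},\qquad i=0,\dots,H.$$

The path that always takes A shows that this set is nonempty.

Branch A adds at most $1$ to the counted revenue and nothing to the consumption. Branch B adds $2x$ and $x$ respectively, for some $x\in[0,1]$ determined by $\sigma$. Therefore, for $i\ge1$,

$$\phi_{t+1}(i)\ge\max\{\phi_t(i)-\tfrac12,\ \phi_t(i-1)\}.$$

The function $\phi_t$ is nondecreasing and takes at most $2M$ values. So $\sum_{i=1}^H\phi_t(i)$ falls by at most $M$ per pair, and $\phi_n(H)\ge-nM/H$.

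Let $\sigma$ attain $\phi_n(H)$. The last decision is determined by $\sigma$ and must be feasible for every path that reaches $\sigma$. It therefore earns at most $n-\mathrm{hi}(\sigma)$. On a path attaining $\mathrm{lo}(\sigma)$, the total revenue is at most

$$\frac12+\mathrm{lo}(\sigma)+n-\mathrm{hi}(\sigma)\le\frac12+n+\frac{n+H}2+\frac{nM}H\le\frac32n+\sqrt{2nM}+1 .\qquad■$$

An even horizon is handled by adding a stage with zero revenue. Theorems 3–5 then give the following.

**Corollary 1** *Fix $c>1$. As $K\to\infty$, the least $M$ such that $z_{AR}\le c\,z_M$ for all $K$-stage dynamic knapsack instances is $\Theta(\sqrt K)$ if $c>2$, and $\Theta(K)$ if $c<4/3$.*

## 6 Conclusions

For stage-separable problems with many resources, keeping one solution per path cannot be substantially improved without weakening the guarantee of [4]. Reducing the size to $\lceil KP^\alpha\rceil$ multiplies the worst-case ratio by exactly $\lceil1/\alpha\rceil$. With one resource, order $\sqrt K$ labels per node are necessary and sufficient for a constant ratio, regardless of the number of paths and the shape of the uncertainty sets.

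Most of the loss remains if the label maps may also read the realized parameters. The proofs of Theorems 4 and 5(b) use one point of each uncertainty set, so they apply unchanged. Fixing $\xi=e$ in Lemma 4 gives the lower bounds of Theorems 1 and 2 for such policies, with $\kappa$ replaced by $1$.

We leave open the size needed in the dynamic knapsack problem for ratios between $4/3$ and $2$.

## References

1. M. Ajtai, V. Braverman, T.S. Jayram, S. Silwal, A. Sun, D.P. Woodruff, and S. Zhou. The white-box adversarial data stream model. In *Proceedings of PODS*, 2022.
2. P. Awasthi, V. Goyal, and B.Y. Lu. On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Mathematical Programming*, 173:313–352, 2019.
3. D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55:2751–2766, 2010.
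4. D. Bertsimas and V. Goyal. On the approximability of adjustable robust convex optimization under uncertainty. *Mathematical Methods of Operations Research*, 77:323–343, 2013.
5. D. Bertsimas, V. Goyal, and B.Y. Lu. A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming*, 150:281–319, 2015.
6. D. Bertsimas, V. Goyal, and X.A. Sun. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research*, 36:24–54, 2011.
7. M.P. Castro, M. Bodur, and Y. Song. Markov chain-based policies for multi-stage stochastic integer linear programming with an application to disaster relief logistics. arXiv:2207.14779, 2022.
8. K. Chatterjee, M. Randour, and J.-F. Raskin. Strategy synthesis for multi-dimensional quantitative objectives. *Acta Informatica*, 51:129–163, 2014.
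9. O. El Housni and V. Goyal. Piecewise static policies for two-stage adjustable robust linear optimization. *Mathematical Programming*, 169:649–665, 2018.
10. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.
11. Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.
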